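# Approximating the Number of Simultaneously Efficient Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible items are valued in $\ell$ dimensions, an allocation can usually maximize welfare in only some of them. For utilitarian welfare, Kawase, Roy, and Sanpui approximate the largest number of such dimensions within $c/\ell$ for every constant $c$. We ask how fast $c$ can grow, and find that the answer depends on the number of agents.

Any constant multiple of $\log\ell$ is achievable in polynomial time. If the number of agents is part of the input, this order is optimal unless Clique has a randomized fixed-parameter algorithm. The lower bound holds even for binary valuations with 99% of the dimensions simultaneously optimizable. For every fixed number of agents, we beat $\log\ell$ by a slowly growing unbounded factor. The same method approximates maximum independent set in hypergraphs on $\ell$ vertices within a factor $o(\ell/\log\ell)$.

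For egalitarian welfare the thresholds are lower. With a fixed number $n\ge2$ of agents and unary valuations, every constant $c$ is achievable, but no computable unbounded $c$ is, unless FPT = W[1]. With binary valuations and arbitrarily many agents, $c=1$ is optimal unless P = NP.

## 1 Introduction

An allocation is often judged by many criteria at once. An assignment of jobs to teams, for example, may be assessed separately by every client. When the criteria conflict, a natural goal is to be optimal for as many of them as possible.

Kawase, Roy, and Sanpui [12] formalize this goal in their *multidimensional efficient allocation* (MDEA) model. Each of $n$ agents has an additive valuation over $m$ items in each of $\ell$ dimensions. A dimension is a *Umax dimension* of an allocation if the allocation maximizes total value in it. It is an *Emax dimension* if the allocation maximizes the smallest value of an agent in it.

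For the number of Umax dimensions, they give a $c/\ell$-approximation for every constant $c$, and they show that ratio $1/\ell^{1-\epsilon}$ is NP-hard. On an instance where nearly all dimensions can be optimized together, these bounds place the number that an algorithm can find anywhere between a constant and $\ell^{\epsilon}$. We ask *how large the numerator $c$ can be, and whether the number of agents affects it*.

Their hardness result needs only two agents, so the number of agents may seem irrelevant. It does, however, control how many dimensions a conflict can involve.

**Example 1 (A conflict among $n$ dimensions).** Take $n\ge2$ agents, $n$ dimensions, and one item. In dimension $k$, the item is worth 0 to agent $k$ and 1 to everyone else. Giving it to agent $k$ is optimal in all dimensions except $k$. Thus any $n-1$ dimensions can be optimized together, while all $n$ cannot.

No minimal conflict is larger than this. We show that small conflicts allow an algorithm to do asymptotically better than is possible in general.

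### 1.1 Our Results

For *utilitarian welfare*, let $\mathrm{opt}$ be the largest attainable number of Umax dimensions. A standard block search finds
$$\min\Big\{\mathrm{opt},\ \frac{c\ln\ell}{\ln(e\ell/\mathrm{opt})}\Big\}\tag{1}$$
of them in polynomial time, for every constant $c$. This gives ratio $c\ln\ell/\ell$ (Proposition 3). Our two main results concern improvements to this baseline.

- **With a fixed number of agents, it can be improved.** Ratio $c\ln\ell/\ell$ is achievable in time $f(c,n)$ times a fixed polynomial. Hence, for every fixed $n$, ratio $\omega(\log\ell)/\ell$ is achievable in polynomial time (Theorem 5). The method also applies to independent sets in arbitrary hypergraphs (Corollary 6).
- **With many agents, it is optimal.** Assume that Clique has no randomized fixed-parameter algorithm. Then the ratio $\ln\ell/\ell$ cannot be improved by a computable unbounded factor (Theorem 9). Moreover, (1) is optimal in the same sense throughout the range $\mathrm{opt}\le(1-\epsilon)\ell$ (Theorem 10).

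In particular, if all dimensions can be optimized together, a suitable allocation is easy to find [12]. If only 99% can, the number that can be guaranteed in polynomial time drops to order $\log\ell$, under the same assumption.

For *egalitarian welfare*, the numerator cannot grow in the two settings we study. With fixed $n\ge2$ and unary valuations, every constant is achievable, and no computable unbounded numerator is unless FPT = W[1] (Theorem 11). With binary valuations and unrestricted $n$, the optimal ratio is exactly $1/\ell$ unless P = NP (Theorem 12).

Appendix A tabulates these results, and Appendix B contains the proofs.

### 1.2 Related Work

Maximizing Umax dimensions is a form of the maximum subset intersection problem of Clifford and Popa [6], from which the hardness in [12] is derived. With two agents it is the maximum independent set problem in a graph. Clique hardness results such as [13] therefore apply. They cannot reach our threshold, because Feige's algorithm [7] achieves ratio $\Omega(\log^3\ell/(\ell(\log\log\ell)^2))$ in graphs.

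Halldórsson [10] obtained ratio $\Omega(\log\ell/\ell)$ for every efficiently testable hereditary property, including independence in hypergraphs. Proposition 3 is his partitioning method combined with the subset enumeration of Berger and Rompel [1], and we claim no novelty for it. For 3-uniform hypergraphs with a linear-size independent set, Chlamtáč and Singh [5] find an independent set of polynomial size. We know of no earlier $\omega(\log\ell)/\ell$ ratio for edges of size four or more.

Our algorithm takes from Feige [7] the ideas of selecting vertices in batches and discarding "poor" subsets, and places them inside the induction of Ramsey's theorem. Earlier Ramsey-based approximation algorithms appear in [2, 11].

Our lower bound passes through parameterized Hitting Set. Guruswami and Ren [9] and Lin and Zheng [15] recently obtained gaps of order $\log\nu/\log\log\nu$ for instances of size $\nu$. A tight threshold needs a logarithmic gap, so we prove one by a randomized reduction. Like [9], it creates one set for each certificate that a small selection contains no clique. The certificates are shortened using a random bipartite graph, in the spirit of the threshold graphs of [14, 3]. The final step is a random-disperser argument of the kind used by Zuckerman [16].

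## 2 Preliminaries

An MDEA instance has agents $N=[n]$, items $M=\{g_1,\dots,g_m\}$, dimensions $L=[\ell]$ with $\ell\ge2$, and nonnegative rational values $v_{ijk}$. An allocation $\mathbf A=(A_1,\dots,A_n)$ partitions $M$, and $v_i(A_i)_k=\sum_{g_j\in A_i}v_{ijk}$. Define
$$\mathrm{Umax}_k=\max_{\mathbf A}\sum_i v_i(A_i)_k,\qquad \mathrm{Emax}_k=\max_{\mathbf A}\min_i v_i(A_i)_k .$$
The *maximum Umax (Emax) dimensions problem* asks for an allocation attaining these values in as many dimensions as possible. Its optimum is denoted by $\mathrm{opt}$. Valuations are *binary* if all values lie in $\{0,1\}$, and *unary* if they are integers encoded in unary.

An approximation ratio above 1 is read as 1. An *unbounded factor* is a computable nondecreasing function $\gamma\colon\mathbb N\to\mathbb N$ tending to infinity. The *rank* of a hypergraph is the size of its largest edge. Edges are nonempty, and a vertex set is *independent* if it contains no edge.

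In **Multicolored Clique**, the vertices of a graph are partitioned into independent sets $V_1,\dots,V_\kappa$, where $\kappa\ge2$. The question is whether there is a clique of size $\kappa$. The problem is W[1]-complete with parameter $\kappa$. Our utilitarian lower bounds use the following randomized form of FPT $\ne$ W[1], which follows from the randomized Exponential Time Hypothesis [4].

**Hypothesis (H).** For no computable $f$ does Multicolored Clique on $\nu$ vertices have a bounded-error randomized algorithm with running time $f(\kappa)\nu^{O(1)}$.

## 3 Maximizing Umax Dimensions

Call a set of dimensions *compatible* if one allocation attains Umax in all of them. As observed in [12], this holds exactly when every item has an agent who values it most in each of these dimensions. So compatibility can be tested, and a witnessing allocation found, in polynomial time.

If a set is incompatible, some item has no such agent. Choosing, for each agent, one dimension in which she fails to be a maximizer for this item gives the following.

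**Observation 2.** Every incompatible set has an incompatible subset of size at most $n$. Hence the compatible sets are the independent sets of a hypergraph of rank at most $n$.

### 3.1 A Logarithmic Baseline

**Proposition 3.** For every integer $c\ge1$, an allocation with at least (1) Umax dimensions can be found in time $\ell^{2c}$ times a fixed polynomial in the input size. It is a $(c\ln\ell/\ell)$-approximation. The same holds for maximum independent set in a hypergraph on $\ell$ vertices.

Some short interval of dimensions contains its proportional share of an optimal solution. We search every such interval exhaustively.

### 3.2 Few Agents

Exhaustive search finds a batch of $s$ compatible dimensions in time exponential in $s$. The difficulty is to combine many batches without multiplying their search costs. Bounded rank makes this possible.

**Lemma 4.** There are computable functions $x,f_0$ and an algorithm with the following behavior. Its input consists of positive integers $r,a,R,s$ and a hypergraph of rank at most $r$ on $B\ge x(r,a,R)\,s$ vertices. In time
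$$f_0(r,a,R)\cdot(4^rR)^{rs}\cdot B^{O(r)},$$
it returns an independent set of size at least $as$ or reports failure. It does not fail if there is an independent set of size at least $B/R$.

The point is that the exponential term does not depend on the number $a$ of batches. For a candidate batch $T$, the edges meeting $T$ leave a hypergraph of smaller rank on the other vertices. A recursive call finds a large independent set there. Inside that set, $T$ imposes no further constraint, so we can keep $T$ without branching on it. If no batch works, the current vertex set has no large independent subset and can be discarded.

**Theorem 5.** For some computable $f$, a $(c\ln\ell/\ell)$-approximation for the maximum Umax dimensions problem can be computed deterministically in time $f(c,n)$ times a fixed polynomial in the input size. Consequently, for every fixed $n$ there is an unbounded factor $\gamma_n$ such that ratio $\gamma_n(\ell)\ln\ell/\ell$ is achievable in polynomial time.

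The function $\gamma_n$ grows very slowly, because the recursion defining $x$ is of Ackermann type.

If the edges of a hypergraph are listed explicitly, the bound on the rank can be dropped. Either the list is long enough to pay for exhaustive search, or the large edges can be avoided.

**Corollary 6.** There is an unbounded factor $\gamma$ such that maximum independent set in explicitly given hypergraphs on $\ell$ vertices, of arbitrary rank, has a deterministic polynomial-time $(\gamma(\ell)\ln\ell/\ell)$-approximation.

### 3.3 Many Agents

With many agents, a single item can encode a very large number of conflicts. We show that the baseline is then optimal. The first step creates a gap for Hitting Set. Given $\kappa$ and $\nu$, put
$$d=2\kappa(\kappa+1),\qquad b=\kappa d+1,\qquad K=b\binom\kappa2,\qquad h=\Big\lfloor\frac{\ln\nu}{3b}\Big\rfloor.\tag{2}$$

**Lemma 7.** Let $G$ be a Multicolored Clique instance with $\nu=Q^\kappa$ vertices, where the integer $Q$ exceeds a suitable computable function of $\kappa$. In randomized time $\nu^{O(1)}$, one can construct $\nu^2$ subsets of a ground set of size $\nu^4$ such that, with probability at least $0.9$:

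1. if $G$ has a $\kappa$-clique, there is a hitting set of size at most $K$;
2. otherwise, there is no hitting set of size at most $h$.

In a no-instance, every selection of $h$ elements has a certificate of failure that uses only $O(b)$ bits per element. Polynomially many random guesses therefore include a certificate for every selection.

The second step turns elements into agents and sets into items. Each dimension accepts a random subset of the agents. A small hitting set is accepted by many dimensions, whereas every large one is accepted by very few.

**Lemma 8.** Let $S_1,\dots,S_{m_0}\subseteq[n]$ with $n\ge2$. Let $K,h,\ell$ be positive integers, and let $\lambda>0$ satisfy $\lambda h\ge2K\ln\ell$. One can sample a binary instance with $n$ agents, $m_0+\lceil\log_2(\ell+1)\rceil$ items, and $\ell$ dimensions such that:

1. if there is a hitting set of size at most $K$, then $\mathrm{opt}$ stochastically dominates $\mathrm{Bin}(\ell,e^{-\lambda})$;
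2. if there is no hitting set of size at most $h$, then $\mathrm{opt}\le\max\{1,\,4K\ln n/\lambda\}$ with probability at least $1-1/n$.

Two choices of $\ell$ and $\lambda$ give the lower bounds.

**Theorem 9.** Assume (H), and fix $\delta\in(0,1]$ and an unbounded factor $\gamma$. No randomized polynomial-time algorithm achieves ratio $\gamma(\ell)\ln\ell/\ell$ for the maximum Umax dimensions problem, even on binary instances with $n,m\le\ell^\delta$.

**Theorem 10.** Assume (H), and fix a rational $\epsilon\in(0,1)$ and an unbounded factor $\gamma$. Let $\mu(\ell)$ be a positive integer computable in time polynomial in $\ell$, and put
$$\tau(\ell)=\frac{\gamma(\ell)\ln\ell}{\ln(e\ell/\mu(\ell))}.$$
Suppose that $\tau(\ell)\le\mu(\ell)\le(1-\epsilon)\ell$ for all large $\ell$. Then no randomized polynomial-time algorithm distinguishes binary Umax instances with $\mathrm{opt}\ge\mu(\ell)$ from those with $\mathrm{opt}<\tau(\ell)$.

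For example, under (H) the best guarantee has order $\log\ell$ when $0.99\ell$ dimensions are compatible. It has order $\log\ell/\log\log\ell$ when $\ell/\log\ell$ are compatible, and constant order when $\sqrt\ell$ are.

Corollary 6 and Theorem 9 show that, under (H), the problem is strictly harder to approximate than hypergraph independent set. One should not expect NP-hardness at this threshold, since Proposition 3 achieves ratio $\ln^2\ell/\ell$ in quasi-polynomial time.

## 4 Maximizing Emax Dimensions

For general valuations, attaining Emax in even one dimension is NP-hard, as it contains Partition. We consider two settings in which a single dimension is tractable.

**Theorem 11.** Fix $n\ge2$ and consider unary valuations. For every constant $c$, the maximum Emax dimensions problem has a polynomial-time $c/\ell$-approximation. Unless FPT = W[1], it has no polynomial-time $\gamma(\ell)/\ell$-approximation for any unbounded factor $\gamma$. For $n=2$, this holds even with identical valuations.

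In the reduction, the imbalance of an allocation in dimension $k$ is a low-degree polynomial in $k$. Balancing a few dimensions therefore balances all of them.

**Theorem 12.** For binary valuations and unrestricted $n$, the maximum Emax dimensions problem has a polynomial-time $1/\ell$-approximation. For every fixed $\ell\ge2$, it is NP-hard to distinguish $\mathrm{opt}=\ell$ from $\mathrm{opt}=1$.

This follows by placing a copy of the two-dimensional hard instance of [12] between every pair of dimensions.

## 5 Conclusion

Under (H), the best polynomial-time ratio for maximizing Umax dimensions has order $\log\ell/\ell$, and fixing the number of agents improves this order. For Emax dimensions, the ratio stays at order $1/\ell$ in both settings considered, under the stated assumptions.

The exact Umax ratio for fixed $n$ remains open; for $n=2$ it is the approximability of Clique. It would also be interesting to find how fast $n$ must grow before the logarithmic barrier appears. Further questions are whether our reductions can be derandomized, and what can be guaranteed when $\mathrm{opt}=(1-o(1))\ell$.

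## References

1. B. Berger and J. Rompel. A better performance guarantee for approximate graph coloring. *Algorithmica* 5, 1990.
2. R. Boppana and M. M. Halldórsson. Approximating maximum independent sets by excluding subgraphs. *BIT* 32, 1992.
3. B. Bukh, Karthik C. S., and B. Narayanan. Applications of random algebraic constructions to hardness of approximation. arXiv:2111.05518.
4. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
5. E. Chlamtáč and G. Singh. Improved approximation guarantees through higher levels of SDP hierarchies. *APPROX*, 2008.
6. R. Clifford and A. Popa. Maximum subset intersection. *Inf. Process. Lett.* 111, 2011.
7. U. Feige. Approximating maximum clique by removing subgraphs. *SIAM J. Discrete Math.* 18, 2004.
8. R. Ganian, F. Klute, and S. Ordyniak. On structural parameterizations of the bounded-degree vertex deletion problem. *Algorithmica* 83, 2021.
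9. V. Guruswami and X. Ren. Almost optimal FPT inapproximability for $k$-SetCover. arXiv:2609.19685.
10. M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *J. Graph Algorithms Appl.* 4, 2000.
11. T. Hofmeister and H. Lefmann. Approximating maximum independent sets in uniform hypergraphs. *MFCS*, 1998.
12. Y. Kawase, B. Roy, and M. A. Sanpui. Simultaneously efficient allocation of indivisible items across multiple dimensions. arXiv:2606.21346.
13. S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. *ICALP*, 2006.
14. B. Lin. The parameterized complexity of the $k$-biclique problem. *J. ACM* 65, 2018.
15. B. Lin and X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.
16. D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.* 25, 1996.

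## A Our Results

In the table, $c$ is any constant and $\gamma$ is any unbounded factor.

| Setting | Achievable ratio | Impossible ratio | Ref. |
|---|---|---|---|
| Umax, fixed $n$ | $\omega(\log\ell)/\ell$ | Exact threshold open | Thm. 5 |
| Umax, unrestricted $n$ | $c\ln\ell/\ell$ | $\gamma(\ell)\ln\ell/\ell$, under (H) | Prop. 3, Thm. 9 |
| Emax, unary, fixed $n\ge2$ | $c/\ell$ | $\gamma(\ell)/\ell$, unless FPT = W[1] | Thm. 11 |
| Emax, binary, unrestricted $n$ | $1/\ell$ | Anything larger, unless P = NP | Thm. 12 |

## B Omitted Proofs

We repeatedly use an averaging fact. Arrange a finite set $X$ in a cycle, and let $J\subseteq X$ and $B\le|X|$. Each element lies in $B$ of the $|X|$ cyclic intervals of length $B$. Hence some such interval contains at least $B|J|/|X|$ elements of $J$.

### Proof of Proposition 3

For each guess $\mu\in[\ell]$, set
$$s=\min\Big\{\mu,\Big\lceil\frac{c\ln\ell}{\ln(e\ell/\mu)}\Big\rceil\Big\},\qquad B=\lceil s\ell/\mu\rceil\le\ell .$$
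Test every $s$-subset of every cyclic interval of length $B$, and return the largest compatible set found. When $\mu=\mathrm{opt}$, some interval contains at least $s$ dimensions of an optimal solution. This proves the guarantee (1).

Since $B\le2s\ell/\mu$, the number of tests per interval is
$$\binom Bs\le(2e\ell/\mu)^s\le(e\ell/\mu)^{2s}\le\ell^{2c}(e\ell)^2 .$$
The function $z\mapsto z\ln(e\ell/z)$ is increasing on $(0,\ell]$ and equals $\ell$ at $z=\ell$. Dividing (1) by $\mathrm{opt}$ therefore gives the stated ratio.

The argument uses only that compatibility is hereditary and testable in polynomial time, so it also applies to independent sets. ∎

### Proof of Lemma 4

We use induction on $r$. For $r=1$, put $x(1,a,R)=aR$. The vertices that lie in no edge form a maximum independent set. Return this set if it has at least $as$ elements, and fail otherwise.

For $r\ge2$, define
$$y_0=1,\qquad y_{j+1}=x(r-1,y_j,4R)+4R,\qquad x(r,a,R)=2Ry_a .$$
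Let $H$ be the input hypergraph. Call a vertex set $X$ *poor* if all its independent subsets have size less than $|X|/(2R)$.

**Splitting.** The procedure $\mathrm{Split}(X,j)$ takes a set $X$ with $|X|\ge y_{j+1}s$. It goes through all independent $s$-subsets $T$ of the cyclic intervals of length $2Rs$ in $X$. For each $T$, it forms the hypergraph $H_T$ on $X\setminus T$ with edges
$$\{F\setminus T:\ F\text{ is an edge of }H,\ F\subseteq X,\ F\cap T\ne\emptyset\}.$$
These edges are nonempty because $T$ is independent, and they have size at most $r-1$. Also, $|X\setminus T|\ge x(r-1,y_j,4R)s$. The procedure runs the algorithm on $H_T$ with parameters $(r-1,y_j,4R,s)$.

If some call returns a set $X'$, the procedure returns $(T,X')$. In that case $|X'|\ge y_js$, and
$$\text{no edge of }H\text{ contained in }T\cup X'\text{ meets }T.\tag{3}$$
If all calls fail, the procedure fails.

We claim that it fails only if $X$ is poor. Suppose that $J\subseteq X$ is independent and $|J|\ge|X|/(2R)$. By averaging, some candidate $T$ lies inside $J$. The set $J\setminus T$ is independent in $H_T$, since $F\setminus T\subseteq J$ would imply $F\subseteq J$. As $|X|\ge4Rs$, we have
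$$|J\setminus T|\ge\frac{|X|}{2R}-s\ge\frac{|X|}{4R}.$$
By induction, the call for this $T$ succeeds.

**The algorithm.** Maintain a set $Z$, initially the whole vertex set. While $|Z|\ge B/(2R)$, put $X_a=Z$, so that $|X_a|\ge y_as$. Then compute
$$(T_j,X_j)=\mathrm{Split}(X_{j+1},j)\qquad\text{for }j=a-1,\dots,0 .$$
If a call fails, delete its input set from $Z$ and start the next iteration. If all calls succeed, return $T_0\cup\dots\cup T_{a-1}$. Report failure once $|Z|<B/(2R)$.

**Correctness.** The sets $T_j\subseteq X_{j+1}\setminus X_j$ are disjoint, so a returned set has size $as$. Suppose that it contains an edge $F$, and take the largest $j$ with $F\cap T_j\ne\emptyset$. Then $F\subseteq T_j\cup X_j$, contrary to (3).

If the algorithm fails, the vertex set is partitioned into poor sets and a set of size less than $B/(2R)$. Every independent set then has size less than $B/(2R)+B/(2R)=B/R$.

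**Running time.** Every unsuccessful iteration deletes a vertex, so there are at most $aB$ calls to Split. Each makes at most $B\binom{2Rs}{s}\le B(2eR)^s$ recursive calls. The recursion has depth $r-1$, and $R$ is multiplied by 4 at each level. All parameters other than $s$ and the number of vertices are bounded by computable functions of $(r,a,R)$. The product of the exponential terms is
$$\prod_{i=0}^{r-2}(2e\,4^iR)^s\le(4^rR)^{rs},$$
which gives the stated bound. ∎

### Proof of Theorem 5

We may take $c$ to be a positive integer. Choose an integer $R$ with $R/\ln(eR)\ge c$, and put
$$\Lambda=n\ln(4^nR),\qquad s=\lceil\ln\ell/\Lambda\rceil,\qquad a=\lceil c\Lambda\rceil,\qquad B=x(n,a,R)\,s .$$
If $B>\ell$, then $\ell$ is bounded by a computable function of $(c,n)$, and we test all subsets of $L$. Otherwise we run the following two algorithms and return the better result.

The first is Proposition 3 with constant 1. If $\mathrm{opt}\le\ell/R$, its output is optimal or has ratio at least
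$$\frac{\ln\ell}{\mathrm{opt}\cdot\ln(e\ell/\mathrm{opt})}\ge\frac{R}{\ln(eR)}\cdot\frac{\ln\ell}{\ell}\ge\frac{c\ln\ell}{\ell}.$$

The second considers every cyclic interval of length $B$ in $L$. It lists the incompatible subsets of size at most $n$ in the interval, and applies Lemma 4 to this hypergraph with parameters $(n,a,R,s)$. By Observation 2, any returned set is compatible. If $\mathrm{opt}\ge\ell/R$, some interval contains a compatible set of size at least $B/R$. We then obtain at least $as\ge c\ln\ell$ dimensions, which gives the required ratio.

For the running time, note that $(4^nR)^{ns}=e^{\Lambda s}\le e^\Lambda\ell$. Moreover, $(1+\ln\ell)^{O(n)}\le(n+1)^{O(n)}\ell$, so $B^{O(n)}$ is at most $\ell$ times a computable function of $(c,n)$. This proves the first statement.

Now fix $n$. Let $\gamma_n(\ell)$ be the largest $c\le\ell$ such that, for every $c'\le c$, the computation of $f(c',n)$ halts within $\ell$ steps with value at most $\ell$. Put $\gamma_n(\ell)=1$ if there is no such $c$. This is an unbounded factor, and the algorithm with $c=\gamma_n(\ell)$ runs in polynomial time. ∎

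### Proof of Corollary 6

By the last paragraph above, it suffices to achieve ratio $c\ln\ell/\ell$ in time $f(c)$ times a fixed polynomial. If there are at least $\ell^c$ edges, Proposition 3 does this. Assume that there are fewer.

Choose $R$ as in the preceding proof. The case $\mathrm{opt}\le\ell/R$ is handled as before, so consider $\mathrm{opt}\ge\ell/R$. Define $\Lambda,s,a,B$ by the same formulas, with $c$ in place of $n$ and $2R$ in place of $R$. We may assume that $(2RB)^{c+1}<\ell$, since otherwise $\ell$ is bounded in terms of $c$.

From each edge of size greater than $c$, select a $(c+1)$-subset and call it a *marker*. Consider any set of at least $\ell/(2R)$ vertices. The expected number of markers in a uniformly random $B$-subset of it is at most
$$\ell^c(2RB/\ell)^{c+1}<1 .$$
The method of conditional expectations finds a $B$-subset with no marker in polynomial time.

Remove such subsets one at a time, until fewer than $\ell/(2R)$ vertices remain. Each removed block induces a hypergraph of rank at most $c$. Together the blocks contain at least $\ell/(2R)$ vertices of an optimal solution, so one of them contains at least $B/(2R)$. Applying Lemma 4 with parameters $(c,a,2R,s)$ to every block gives an independent set of size at least $c\ln\ell$. The running time is bounded as in Theorem 5. ∎

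### Proof of Lemma 7

Let $V$ be the vertex set of $G$. An edge between $V_p$ and $V_q$ has *type* $\{p,q\}$.

**Construction.** Create a set $W$ of *testers*, with $b\nu$ testers of each of $b$ colors. Form a bipartite graph $\Gamma$ between $V$ and $W$ by including each pair independently with probability $1/Q$. The ground set is
$$U=\{(w,uv):\ w\in W,\ uv\in E(G),\ wu\in E(\Gamma),\ wv\in E(\Gamma)\}.$$
It has size at most $b^2\nu^3\le\nu^4$. We pad it to size $\nu^4$ with elements that belong to no set, and ignore these below.

A *guess* $\sigma$ assigns a set $\sigma(u)$ of $d$ colors to each $u\in V$, and a type $\sigma(w)$ to each $w\in W$. It defines
$$S_\sigma=\{(w,uv)\in U:\ uv\text{ has type }\sigma(w),\ \ \mathrm{color}(w)\notin\sigma(u)\cup\sigma(v)\}.$$
Output $S_\sigma$ for $\nu^2$ independent, uniformly random guesses.

**Completeness.** Fix a $\kappa$-clique $C$. A tester is adjacent to all of $C$ with probability $Q^{-\kappa}=1/\nu$. So, with probability at least $1-be^{-b}>0.9$, every color $\beta$ has such a tester $w_\beta$. Let $X$ consist of the $K$ elements $(w_\beta,uv)$ with $\beta\in[b]$ and $uv$ an edge of $C$.

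For any guess $\sigma$, the sets $\sigma(u)$ with $u\in C$ cover at most $\kappa d<b$ colors. Take an uncovered color $\beta$, and the edge $uv$ of $C$ of type $\sigma(w_\beta)$. Then $(w_\beta,uv)\in X\cap S_\sigma$. Thus $X$ is a hitting set.

**Small subgraphs of $\Gamma$.** A *core* is a nonempty subgraph of $\Gamma$ in which every tester has degree at least $\kappa+1$ and every vertex of $V$ has degree greater than $d$. We show that, with probability at least $0.98$, there is no core with at most $2h$ edges.

A core with $z$ edges has $p\le z/d$ vertices of $V$ and $q\le z/(\kappa+1)$ testers. For given $z,p,q$, the expected number of cores is at most
$$\nu^p(b^2\nu)^q(pq)^zQ^{-z}\le b^{2z}z^{2z}Q^{-z/(2\kappa+2)}.$$
Here we used $\nu=Q^\kappa$ and
$$\frac{\kappa}{d}+\frac{\kappa}{\kappa+1}=1-\frac1{2\kappa+2}.$$
There are at most $z^2\le4^z$ pairs $(p,q)$. Hence the expected number of cores with at most $2h$ edges is at most
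$$\sum_{z\ge1}\big(16b^2h^2Q^{-1/(2\kappa+2)}\big)^z .$$
Since $h\le\kappa\ln Q$, this is less than $0.02$ for large $Q$.

**Soundness.** Suppose that $G$ has no $\kappa$-clique, and fix a graph $\Gamma$ without such cores. Let $X\subseteq U$ with $|X|\le h$. Let $\Gamma_X$ be the subgraph formed by the edges $wu$ and $wv$ for $(w,uv)\in X$. It has at most $2h$ edges and at most $3h$ nodes.

As $\Gamma_X$ contains no core, we can delete all its nodes one at a time by the following two operations. Each operation also prescribes the value of $\sigma$ at the deleted node.

- Delete a vertex $u\in V$ with at most $d$ remaining neighbors. Let $\sigma(u)$ be a set of $d$ colors that includes their colors.
- Delete a tester $w$ whose set $Z_w$ of remaining neighbors has size at most $\kappa$. Let $\sigma(w)$ be a type that does not occur in $G[Z_w]$.

The type in the second operation exists. Otherwise $Z_w$ would contain exactly one vertex from each part, and these vertices would form a $\kappa$-clique.

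Every guess with the prescribed values satisfies $S_\sigma\cap X=\emptyset$. To see this, take $(w,uv)\in X$. If $u$ or $v$ was deleted before $w$, then $\mathrm{color}(w)\in\sigma(u)\cup\sigma(v)$. Otherwise $u,v\in Z_w$, so $uv$ does not have type $\sigma(w)$.

A guess has at most $2^b$ possible values at each node. A random guess therefore has the prescribed values with probability at least $2^{-3bh}\ge1/\nu$. Hence $X$ hits all $\nu^2$ sampled sets with probability at most $e^{-\nu}$. There are at most $(\nu^4+1)^h$ choices of $X$, and $(\nu^4+1)^he^{-\nu}<0.02$ for large $Q$. The total failure probability is less than $0.1$. ∎

### Proof of Lemma 8

For each dimension $k$, independently sample $Y_k\subseteq[n]$ by including every agent independently with probability $e^{-\lambda/K}$. For $j\in[m_0]$, create an item $g_j$ with
$$v_{ijk}=\begin{cases}1&\text{if }i\in S_j\cap Y_k,\\0&\text{otherwise.}\end{cases}$$

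Call $k$ *live* if $Y_k$ meets every $S_j$. Give $k$ the *tag* 0 if it is live, and the tag $k$ otherwise. Add one item for each of the $\lceil\log_2(\ell+1)\rceil$ bit positions of a tag. In dimension $k$, this item is worth 1 to agent 1 if the corresponding bit of the tag of $k$ is 0, and to agent 2 if it is 1. All its other values are 0. Dimensions with different tags are incompatible. So a compatible set of size at least two consists of live dimensions.

For part 1, fix a hitting set $X$ with $|X|\le K$. Give each $g_j$ to an agent in $X\cap S_j$, and give the tag items to agent 1. Every dimension $k$ with $X\subseteq Y_k$ is live and attains Umax. These events are independent, and each has probability at least $e^{-\lambda}$.

For part 2, put $t=\max\{2,\lceil4K\ln n/\lambda\rceil\}$. Suppose that an allocation attains Umax in $t$ dimensions. These dimensions are live, so the recipient of $g_j$ belongs to $S_j\cap Y_k$ for each of them. The recipients form a hitting set, and hence there are more than $h$ of them. Thus some $h$ agents lie in $t$ of the sets $Y_k$. The probability of this event is at most
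$$n^h\ell^te^{-\lambda ht/K}\le n^he^{-\lambda ht/(2K)}\le n^{-h}\le1/n .$$
The first inequality uses $\lambda h\ge2K\ln\ell$, and the second uses the choice of $t$. Outside this event, $\mathrm{opt}\le t-1\le\max\{1,4K\ln n/\lambda\}$. ∎

### Proofs of Theorems 9 and 10

Given a Multicolored Clique instance, add isolated vertices so that $\nu=Q^\kappa$, with $Q$ larger than a computable function of $\kappa$ that suffices for the estimates below. This multiplies the number of vertices by at most a computable function of $\kappa$. In particular, we may assume that $h\ge\ln\nu/(6b)$.

Apply Lemma 7, and then Lemma 8 with $n=\nu^4$, $m_0=\nu^2$, and $K,h$ as in (2). Sampling probabilities are implemented to polynomially many bits, which has a negligible effect. In both proofs the resulting instance has size $\nu^{O(1)}$, with an exponent independent of $\kappa$. The stated bounds on $\mathrm{opt}$ hold with overall probability at least $0.8$. The error of a hypothetical algorithm can be reduced to $0.01$ by repetition, so separating the two cases contradicts (H).

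**Theorem 9.** Put
$$D=\lceil4/\delta\rceil,\qquad \ell=\nu^D,\qquad \lambda=12KbD .$$
Then $\lambda h\ge2KD\ln\nu=2K\ln\ell$, and $n,m\le\nu^4\le\ell^\delta$. Note that $\lambda$ does not depend on $\nu$.

In a yes-instance, Chebyshev's inequality gives $\mathrm{opt}\ge e^{-\lambda}\ell/2$. In a no-instance,
$$\mathrm{opt}\le\max\{1,\,16K\ln\nu/\lambda\}\le\ln\ell .$$
For large $Q$ we have $\gamma(\ell)>2e^\lambda$ and $e^{-\lambda}\ell/2>\ln\ell$. An algorithm with ratio $\gamma(\ell)\ln\ell/\ell$ then returns more than $\ln\ell$ dimensions in a yes-instance, which separates the two cases. ∎

**Theorem 10.** Put
$$\ell=\big\lfloor e^{\epsilon h/(4K)}\big\rfloor,\qquad \mu=\mu(\ell),\qquad \lambda=\tfrac12\ln(\ell/\mu).$$
Since $\mu\le(1-\epsilon)\ell$, we have $\lambda\ge\epsilon/2$. Therefore $\lambda h\ge2K\ln\ell$. We also have $\ell\le\nu$ and, for large $Q$,
$$\ln\ell\ge\frac{\epsilon h}{8K}\ge\frac{\epsilon\ln\nu}{48bK}.\tag{4}$$

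In a yes-instance, the binomial variable in Lemma 8 has mean $\sqrt{\mu\ell}\ge\sqrt\ell$. The number $\mu$ is at most $\sqrt{1-\epsilon}$ times this mean. Chebyshev's inequality therefore gives $\mathrm{opt}\ge\mu$.

For a no-instance, note that $\ln(e\ell/\mu)=1+2\lambda\le4\lambda/\epsilon$. Also, $\ln(e\ell/\mu)\le2\ln\ell$ for $\ell\ge3$. Together with (4), these bounds give
$$\mathrm{opt}\le\max\Big\{1,\frac{16K\ln\nu}{\lambda}\Big\}\le\frac{3072\,bK^2}{\epsilon^2}\cdot\frac{\ln\ell}{\ln(e\ell/\mu)} .$$
For large $Q$ we have $\gamma(\ell)>3072\,bK^2/\epsilon^2$, and so $\mathrm{opt}<\tau(\ell)$. ∎

### Proof of Theorem 11

**Algorithm.** Fix a set $L'$ of at most $c$ dimensions. Dynamic programming over the items lists all attainable vectors $(v_i(A_i)_k)_{i\in N,\,k\in L'}$. There are polynomially many, because $nc$ is constant and the values are unary. This computes each $\mathrm{Emax}_k$ and decides whether one allocation attains Emax throughout $L'$. Trying all such sets gives $\min\{c,\mathrm{opt}\}$ dimensions.

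**Hardness.** In Multidimensional Subset Sum, we are given vectors $p_1,\dots,p_z,y\in\mathbb Z_{\ge0}^t$ and ask whether some of the $p_j$ sum to $y$. This problem is W[1]-hard with parameter $t$, even when all integers are given in unary [8].

Let $P=\sum_jp_j$. We may assume that $y\le P$ coordinatewise. Add the vectors
$$p_{z+1}=P+y+\mathbf 1,\qquad p_{z+2}=2P-y+\mathbf 1 .$$
Half of the new total is $2P+\mathbf 1$. A partition into two parts of equal sum must separate the two new vectors. The old vectors in the part containing $p_{z+2}$ then sum to $y$. Conversely, any solution yields such a partition.

Choose $\ell\ge\max\{2,t\}$, depending only on $t$, with $\gamma(\ell)\ge t$. Create one item $g_j$ for each vector, and set
$$v_{1jk}=v_{2jk}=\sum_{r=1}^t(p_j)_r\,k^{r-1}\qquad(k\in[\ell]).$$
Let $W_k$ be the total value of these items in dimension $k$. Each further agent values only one additional private item, which is worth $W_k$ to her in dimension $k$ and nothing to others. The unary size of the instance is a computable function of $t$ times a polynomial in the original size.

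In a yes-instance, $\mathrm{Emax}_k=W_k/2$ for every $k$, and $\mathrm{opt}=\ell$. A $\gamma(\ell)/\ell$-approximation then returns an allocation with $v_1(A_1)_k=W_k/2$ for at least $t$ values of $k$. But $v_1(A_1)_k-W_k/2$ is a polynomial in $k$ of degree less than $t$, with coefficient vector
$$\sum_{j\le z+2:\ g_j\in A_1}p_j-(2P+\mathbf 1).$$
This vector must therefore vanish. In a no-instance it vanishes for no allocation. Testing it decides Multidimensional Subset Sum in fixed-parameter time. ∎

### Proof of Theorem 12

**Algorithm.** In one binary dimension, a maximum-flow computation decides whether every agent can receive $z$ items that she values. Trying $z=0,\dots,m$ gives an allocation with at least one Emax dimension, which is a $1/\ell$-approximation.

**Hardness.** The reduction from 3-Dimensional Matching in [12] shows that the following problem is NP-hard. Given a binary two-dimensional instance $I$ with $\mathrm{Emax}_1=\mathrm{Emax}_2=1$, decide whether one allocation attains both values.

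Take $\ell$ disjoint copies of $I$, with agents valuing only the items of their own copy. In copy $k$, dimension $k$ uses the first dimension of $I$, and every other dimension uses the second. Every dimension of the combined instance has Emax value 1.

If $I$ is a yes-instance, using its solution in every copy attains Emax in all $\ell$ dimensions. Conversely, suppose that an allocation attains Emax in two distinct dimensions $k$ and $k'$. Then every agent of copy $k$ receives value at least 1 in both dimensions of $I$, from items of that copy. Assigning the remaining items of the copy arbitrarily shows that $I$ is a yes-instance. Thus $\mathrm{opt}=\ell$ for yes-instances and $\mathrm{opt}=1$ for no-instances. ∎
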